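# Geometry of Low-Rank Tensor Approximation: Symmetry Breaking under Permutations of the Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric matrix has a symmetric best approximation of every rank, and a real symmetric tensor has a symmetric best approximation of rank one. We show that this fails for third-order tensors in higher rank, and that imposing symmetry can increase the error by an arbitrarily large factor. This answers a question of Friedland and Stawiska. We prove the same for arrays of positive definite matrices, which disproves the Carroll–Chang conjecture for Gramian data at the global optimum. In both cases, the unconstrained optimum is attained. Our examples carry a weighted norm that is invariant under a permutation with long cycles. Summing over the cycles, and applying Strassen's equations and the Eckart–Young theorem, reduces them to rank-one problems of fixed size.

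## 1 Introduction

A real tensor of order three has rank at most $r$ if it can be written as
$$\sum_{s=1}^r x_s\otimes y_s\otimes z_s. \tag{1.1}$$
Fitting (1.1) to a data tensor $T$ by least squares is known as CANDECOMP or PARAFAC. If $T$ is symmetric, it is natural to share weights by imposing $x_s=y_s$, or $x_s=y_s=z_s$. This article asks whether doing so can worsen the fit.

Let $\mathcal T_r$ be the Euclidean closure of the set of tensors (1.1). Let $G$ be either $\mathcal S_2$, which swaps the first two modes, or $\mathcal S_3$, which permutes all three. We write $\mathcal T_r^G$ for the set of $G$-fixed points of $\mathcal T_r$. It contains all tensors with the corresponding shared weights, as well as their limits. The question is whether every $G$-fixed tensor $T$ satisfies
$$\operatorname{dist}(T,\mathcal T_r^G)=\operatorname{dist}(T,\mathcal T_r). \tag{1.2}$$

For $G=\mathcal S_3$, this is the problem studied by Friedland and Stawiska [7]. For $G=\mathcal S_2$, it goes back to the 1970 article in which Carroll and Chang introduced CANDECOMP [4]. They fitted their INDSCAL model to matrices of scalar products by dropping the constraint $x_s=y_s$, and claimed that $x_s$ and $y_s$ come out proportional anyway. Ten Berge and Kiers [12] showed that this can fail for indefinite matrices, and at solutions that are not globally optimal. This left the main case, namely global optima for positive semidefinite matrices. As far as we know, both problems have remained open.

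**Main results.** We answer both questions negatively. For every $\Gamma\ge1$, we construct a tensor $T$ that has a best approximation of rank at most $r$ and satisfies
$$\operatorname{dist}(T,\mathcal T_r^G)>\Gamma\cdot\operatorname{dist}(T,\mathcal T_r). \tag{1.3}$$
In Theorem 4.2, $G=\mathcal S_3$ and $T$ is a symmetric $N\times N\times N$ tensor. In Theorem 4.4, $G=\mathcal S_2$ and $T$ consists of $N+2$ positive definite $N\times N$ matrices. In both cases $r=N+1$, and (1.3) persists under small perturbations of the data.

The method has a parallel in the work of Kohn, Sattelberger, and Shahverdi on invariant linear networks [8, Sections 2.2 and 3.2]. A matrix that is invariant under a permutation has repeated columns. They sum over the cycles to turn a large approximation problem into a small one in a weighted norm, which they solve with Eckart–Young. We carry out such a reduction for tensors. At a suitable scale, the entries with a repeated index leave a correction in the reduced norm. This correction is what breaks the symmetry.

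**Related work.** For $G=\mathcal S_3$ and $r=1$, equality (1.2) is Banach's theorem [1]; see also [6]. Under conditions on the dimensions, Friedland and Stawiska [7] found an open set of symmetric tensors on which it holds for $r\ge2$. Positive results on the Carroll–Chang conjecture cover a single component [2], orthonormal components with nonnegative weights [3], and small formats with perfect fit [13].

Comon's conjecture concerns exact decompositions. A counterexample to it does not violate (1.2), since a symmetric tensor of rank $r$ is its own best approximation. Nevertheless, Shitov's technique of cloning indices and adjoining slices [10] is a precursor of our construction. So is the comparison of rank and symmetric rank modulo a space of slices, as presented by Wang and Seigal [14]. The commuting extensions in Lemma 2.7 are a known device behind Strassen's inequality; see [9].

**Notation.** All spaces are real and finite-dimensional. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{dist}$ for the associated distance, and $e_i$ for the standard basis vectors. The unit tensor is $E=\sum_{i=1}^Ne_i\otimes e_i\otimes e_i$. For a tensor $S$ and a vector $z$, the matrix $S(z)$ has entries $\sum_kS_{ijk}z_k$. The vector $(S_{ijk})_k$ is denoted by $S_{ij\bullet}$.

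**Outline.** Section 2 presents two small examples and describes $\mathcal T_{N+1}$ near $E$. Section 3 develops the reduction along the cycles of a permutation. Section 4 proves the main results, and Section 5 lists remaining questions.

## 2 Warm-up and preliminaries

### 2.1 Warm-up examples

We begin with the small problems to which our examples will reduce.

**Definition 2.1.** A *seed* consists of Euclidean spaces $V,W$ and spanning families $a_1,\dots,a_m\in V$ and $c_1,\dots,c_m\in W$. When $G=\mathcal S_3$, we require $V=W$ and $a_h=c_h$. For $\xi=(x,y,z)\in V^m\oplus V^m\oplus W^m$, put
$$\Lambda\xi=\sum_{h=1}^m\big(x_h\otimes a_h\otimes c_h+a_h\otimes y_h\otimes c_h+a_h\otimes a_h\otimes z_h\big).$$
The *seed norm* on $V\otimes V\otimes W$ is given by
$$\|\Phi\|_*^2=\min_\xi\big(\|\Phi+\Lambda\xi\|^2+\|\xi\|^2\big).$$
For a $G$-fixed tensor $\Theta$, let $\alpha(\Theta)$ be the infimum of $\|\Theta-v\|_*$ over all $v$ of rank at most one. Let $\beta(\Theta)$ be the infimum over those $v$ that are also $G$-fixed.

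The seed norm is Euclidean, and it satisfies $\|\Phi\|_*\le\|\Phi\|$ and $\|\Lambda\xi\|_*\le\|\xi\|$. For any tensor $\varphi$, we have $\langle\varphi,\Phi\rangle=\langle\varphi,\Phi+\Lambda\xi\rangle-\langle\Lambda^\top\varphi,\xi\rangle$. Cauchy–Schwarz therefore gives
$$|\langle\varphi,\Phi\rangle|\le\big(\|\varphi\|^2+\|\Lambda^\top\varphi\|^2\big)^{1/2}\,\|\Phi\|_*, \tag{2.1}$$
where
$$\|\Lambda^\top\varphi\|^2=\sum_h\big(\|\varphi(\cdot,a_h,c_h)\|^2+\|\varphi(a_h,\cdot,c_h)\|^2+\|\varphi(a_h,a_h,\cdot)\|^2\big).$$
Both of the following examples depend on a parameter $\lambda\ge1$.

**Example 2.2 ($G=\mathcal S_2$).** Let $V=\mathbb R^3$, $W=\mathbb R^2$, $a_h=e_h$, and
$$c_1=\lambda(2,1),\qquad c_2=\lambda(1,2),\qquad c_3=\lambda(1,1).$$
Let $\Theta$ be the symmetrization of $v=(1,1,1)\otimes(6,3,-2)\otimes(1,0)$ in the first two modes. We claim that
$$\alpha(\Theta)=O(\lambda^{-1})\qquad\text{and}\qquad\beta(\Theta)\ge1.$$

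Any two of the $c_h$ span $W$. Hence the skew tensor $v-\Theta$ is a combination, with coefficients independent of $\lambda$, of the tensors
$$\lambda^{-1}(a_h\otimes e_g\otimes c_h-e_g\otimes a_h\otimes c_h),\qquad g\ne h.$$
Each of these equals $\Lambda\xi$ with $\|\xi\|=\sqrt2/\lambda$. This proves the first claim.

For the second, take $\eta_1=(1,-2)$, $\eta_2=(2,-1)$, $\eta_3=(-3,3)$, and $\varphi_h=e_h\otimes e_h\otimes\eta_h$. Since $\eta_h\perp c_h$, the factor in (2.1) is $\sqrt2\|\eta_h\|\le6$. Moreover, $\langle\varphi_h,\Theta\rangle=6$ for all $h$. A $G$-fixed tensor of rank at most one has the form $u\otimes u\otimes w$, and its inner product with $\varphi_h$ is $u_h^2\langle\eta_h,w\rangle$. As $\eta_1+\eta_2+\eta_3=0$, one of these three numbers is nonpositive. Now (2.1) gives $\|\Theta-u\otimes u\otimes w\|_*\ge1$. ∎

**Example 2.3 ($G=\mathcal S_3$).** Let $V=W=\mathbb R^4$, with basis $e_0,\dots,e_3$. Take the six vectors $a_p^\pm=\lambda^3e_0\pm\lambda e_p$ for $p=1,2,3$, and let $\Theta=\sum_{p=1}^3e_p^{\otimes3}$. We claim that
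$$\alpha(\Theta)=O(\lambda^{-2})\qquad\text{and}\qquad\beta(\Theta)\ge10^{-7}.$$
The first claim follows from the identity
$$\Theta+\lambda^4e_0\otimes e_0\otimes(e_1+e_2+e_3)=\frac1{2\lambda^2}\sum_{p,\pm}a_p^\pm\otimes a_p^\pm\otimes e_p.$$

For the second, identify a symmetric tensor $\varphi$ with the cubic $F(u)=\langle\varphi,u^{\otimes3}\rangle$. Then $\|\Lambda^\top\varphi\|^2=\frac13\sum_{p,\pm}\|\nabla F(a_p^\pm)\|^2$. Put $s=u_0/\lambda^2$ and consider the cubics
$$u_1u_2u_3,\qquad s^3,\qquad F_p=u_p\Big(u_p^2+3\sum_{q\in\{1,2,3\}\setminus\{p\}}u_q^2-3s^2\Big).$$
At all six seed vectors, the first cubic has gradient $0$ and the second has gradient $3e_0$. The gradient of $F_p$ is $\mp6e_0$ at $a_p^\pm$ and vanishes at the other four. In each case $\|\varphi\|^2\le10$, so the factor in (2.1) is at most $6$. The inner products with $\Theta$ are $0$, $0$, and $1$, respectively.

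Suppose that $\|\Theta-u^{\otimes3}\|_*<10^{-7}$. Then $|u_1u_2u_3|$, $|s|^3$, and $|F_p(u)-1|$ are all less than $10^{-6}$. In particular, $3s^2\le1$ and $\frac12\le F_p(u)\le2$. The upper bound forces $|u_p|\le2$ for $p=1,2,3$. The second factor of $F_p$ thus has absolute value at most $28$, and the lower bound gives $|u_p|\ge1/56$. Then $|u_1u_2u_3|>10^{-6}$, a contradiction. ∎

Seed norms are in general not Frobenius norms, so these examples do not yet contradict (1.2).

### 2.2 Weighted distance minimization

Weights that act on each mode separately can be removed by a change of coordinates. The following is the tensor version of an observation in [8, Section 2.2].

**Lemma 2.4.** *Let $L,L'$ be injective linear maps from $\mathbb R^N$ to Euclidean spaces, with $L=L'$ if $G=\mathcal S_3$, and put $\mathcal L=L\otimes L\otimes L'$. Let $\mathcal X$ denote $\mathcal T_r$, $\mathcal T_r^G$, or the set of tensors of rank at most $r$, in the appropriate format. Then*
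$$\operatorname{dist}(\mathcal LS,\mathcal X)=\inf_{S'\in\mathcal X}\|\mathcal L(S-S')\|,$$
*and one infimum is attained if and only if the other is. The norm $\|\mathcal L(\cdot)\|$ depends only on $L^\top L$ and $L'^\top L'$.*

*Proof.* Project the three modes orthogonally onto the images of $L$, $L$, and $L'$. This maps $\mathcal X$ onto $\mathcal L\mathcal X\subset\mathcal X$ and does not increase the distance to $\mathcal LS$. The last assertion holds because $\mathcal L^\top\mathcal L=L^\top L\otimes L^\top L\otimes L'^\top L'$. ∎

### 2.3 Algebraic geometry near the unit tensor

Let $S\in\mathbb R^{N\times N\times N}$, and let $w$ be such that $S(w)$ is invertible. Put
$$K_S(z,z')=S(z)S(w)^{-1}S(z')-S(z')S(w)^{-1}S(z).$$

**Theorem 2.5 (Strassen [11]).** *If $S\in\mathcal T_r$, then $\operatorname{rank}K_S(z,z')\le2(r-N)$ for all $z,z'$.*

In this subsection, we consider sequences
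$$S_\nu=E+t_\nu f_\nu\in\mathcal T_{N+1},\qquad t_\nu\to0^+,\qquad f_\nu\to f. \tag{2.2}$$
Suppose that $w$ has no zero coordinate. Expanding to first order shows that $K_{S_\nu}/t_\nu\to\kappa$, where
$$\kappa_{ij}(z,z')=-\frac1{w_iw_j}\det\begin{pmatrix}f(w)_{ij}&f(z)_{ij}&f(z')_{ij}\\ w_i&z_i&z'_i\\ w_j&z_j&z'_j\end{pmatrix}. \tag{2.3}$$

**Lemma 2.6.** *If the limit $f$ in (2.2) is $\mathcal S_2$-fixed, then*
$$f_{ijk}\,f_{i'j'k'}=f_{i'jk}\,f_{ij'k'}\qquad\text{whenever }i,j,k,i',j',k'\text{ are distinct.} \tag{2.4}$$

*Proof.* Take $w=(1,\dots,1)$, $z=e_j+se_{k'}$, and $z'=e_{j'}+s'e_k$, with $s,s'\in\mathbb R$. The matrix $\kappa(z,z')$ is skew-symmetric, and it has rank at most two by Theorem 2.5. By (2.3), its entries satisfy
$$\kappa_{ii'}=0,\qquad\kappa_{lj}=-f(z')_{lj},\qquad\kappa_{lj'}=f(z)_{lj'}\qquad(l=i,i').$$
Its Pfaffian on the indices $i,i',j,j'$ vanishes, so
$$f(z')_{ij}\,f(z)_{i'j'}=f(z')_{i'j}\,f(z)_{ij'}.$$
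Comparing the coefficients of $ss'$ gives (2.4). ∎

A best approximation of rank at most $r$ need not exist, because the terms in (1.1) can diverge [5]. The next lemma will exclude this. We call $f$ *spread* if $f_{ijk}f_{i'j'k'}\ne0$ for some six distinct indices.

**Lemma 2.7.** *Suppose that $f$ in (2.2) is spread, and that each $S_\nu$ is given as a sum of $N+1$ tensors of rank at most one. Then these summands are bounded along a subsequence.*

*Proof.* We suppress $\nu$, pass to subsequences freely, and write $S=\sum_sx_s\otimes y_s\otimes z_s$. We identify linear forms in $z$ with vectors in $\mathbb R^N$.

*Step 1: Choice of $w$.* Fix six distinct indices with $f_{ijk}f_{i'j'k'}\neq0$. The spaces
$$U=\operatorname{span}(f_{ij\bullet},e_i,e_j),\qquad U'=\operatorname{span}(f_{i'j'\bullet},e_{i'},e_{j'})$$
are three-dimensional. The support of a nonzero vector of $U$ meets $\{i,j,k\}$, and that of a nonzero vector of $U'$ meets $\{i',j',k'\}$. Hence $U\cap U'$ contains no $e_l$. It also meets $\operatorname{span}(e_i,e_j)$ trivially, so its dimension is at most one.

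Choose $w$ without zero coordinates such that $U\cap U'\cap w^\perp=0$, and such that $w$ is orthogonal to none of the countably many nonzero $z_s$. By (2.3), $\kappa_{ij}$ and $\kappa_{i'j'}$ are nonzero decomposable two-forms, belonging to the planes $U\cap w^\perp$ and $U'\cap w^\perp$. Therefore, for $\mu\in\mathbb R^N$,
$$\mu\wedge\kappa_{ij}=\mu\wedge\kappa_{i'j'}=0\quad\Longrightarrow\quad\mu=0. \tag{2.5}$$
Since $K_S\ne0$ for large $\nu$, Theorem 2.5 shows that no summand vanishes. We rescale the factors so that $\langle z_s,w\rangle=1$.

*Step 2: A commuting extension.* Let $X$ and $Y$ be the matrices with columns $x_s$ and $y_s$, so that $S(w)=XY^\top$. As $S(w)$ is invertible, we can append a row to $S(w)^{-1}X$ and a column to $Y^\top$ to obtain mutually inverse square matrices $P$ and $P^{-1}$. The matrices
$$Z(z)=P\operatorname{diag}(\langle z_s,z\rangle)P^{-1}=\begin{pmatrix}M(z)&p(z)\\ q(z)^\top&d(z)\end{pmatrix},\qquad M(z)=S(w)^{-1}S(z),$$
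commute with each other. For the matrix $Z$ of linear forms, this says that $Z\wedge Z=0$. In particular,
$$M\wedge M=-p\wedge q^\top,\qquad M\wedge p=d\wedge p. \tag{2.6}$$
Since $M\wedge M=S(w)^{-1}K_S$, the limit $\Omega=\lim t^{-1}p\wedge q^\top$ exists, and $\Omega_{lb}=-\kappa_{lb}/w_l$. Thus $p,q\ne0$. By rescaling the appended row and column, we arrange that $\|p\|=\|q\|$. Let $\hat p$ and $\hat q$ be the limits of $p/\|p\|$ and $q/\|q\|$.

*Step 3: Convergence.* We claim that the entries of $\hat p$ span a space of dimension at least two. Otherwise, $\hat p_l=\gamma_l\mu$ for some $\mu\ne0$. Dividing the identity
$$p_l\wedge p_{l'}\wedge q_b+p_{l'}\wedge p_l\wedge q_b=0$$
by $t\|p\|$ and taking limits gives $\mu\wedge(\gamma_l\Omega_{l'b}+\gamma_{l'}\Omega_{lb})=0$. Choose $l$ with $\gamma_l\ne0$, and take first $l'=l$ and then $l'$ arbitrary. We obtain $\mu\wedge\Omega=0$, contrary to (2.5).

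The claim implies that $\hat p\wedge\hat q^\top\ne0$. Hence $\|p\|^2=O(t)$, and $p,q\to0$. It also implies that $\mu\mapsto\mu\wedge\hat p$ is injective. By the second equation in (2.6), $d$ is therefore bounded, say $d\to\hat d$.

We have $M\to\operatorname{diag}(e_l/w_l)$. Wedging that same equation with $q^\top/t$ gives
$$(e_l/w_l-\hat d)\wedge\Omega_{lb}=0.$$
The choices $(l,b)=(i,j)$ and $(i',j')$ show that $\hat d\in U\cap U'$. Thus $\hat d$ differs from every $e_l/w_l$.

So $Z$ converges to a diagonal matrix of pairwise distinct linear forms. For a generic $z$, the spectral projectors $\Pi_s=Pe_se_s^\top P^{-1}$ of $Z(z)$ are then bounded. The upper left block of $\Pi_s$ is $S(w)^{-1}x_sy_s^\top$, and $z_s=\operatorname{tr}(Z\Pi_s)$. Hence all summands are bounded. ∎

## 3 Reduction along the cycles of a permutation

### 3.1 An invariant weighted norm

Fix a seed with $m$ pairs of vectors. Let $N=mn$, and consider a permutation of $\{1,\dots,N\}$ with $m$ cycles $O_1,\dots,O_m$, each of length $n$. Put
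$$\varepsilon=n^{-1/4}.$$
Define $A\colon\mathbb R^N\to V$ and $C\colon\mathbb R^N\to W$ by
$$Ae_i=\varepsilon a_h,\qquad Ce_i=\varepsilon c_h\qquad(i\in O_h).$$
These maps are invariant under the permutation in the sense of [8]. Let $\hat Ax=(x,Ax)\in\mathbb R^N\oplus V$ and $\hat Cx=(x,Cx)\in\mathbb R^N\oplus W$. On $\mathbb R^{N\times N\times N}$, we use the norm
$$\|f\|_n^2=\|(\hat A\otimes\hat A\otimes\hat C)f\|^2=\sum_{\substack{M_1,M_2\in\{I,A\}\\ M_3\in\{I,C\}}}\|(M_1\otimes M_2\otimes M_3)f\|^2. \tag{3.1}$$

Let $f^\circ$ arise from $f$ by setting all entries with a repeated index to zero. The *reduction* of $f$ is
$$\Psi(f)=(A\otimes A\otimes C)f^\circ\in V\otimes V\otimes W.$$
If $f$ is $G$-fixed, then so is $\Psi(f)$. From now on, constants in $O(\cdot)$ may depend on the seed and on other data chosen before $n$. They never depend on $n$ or $f$.

### 3.2 Lifting by weight sharing

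Choose linear forms $\omega_h$ on $V$ with $u=\sum_h\omega_h(u)a_h$ for all $u$. The *lift* $\tilde u\in\mathbb R^N$ has the entry $\varepsilon^3\omega_h(u)$ at every $i\in O_h$. Then
$$A\tilde u=u,\qquad\|\tilde u\|=O(\varepsilon)\|u\|. \tag{3.2}$$
We lift vectors of $W$ in the same way, using the same forms when $G=\mathcal S_3$. Lifting each mode gives a linear map $\Phi\mapsto\tilde\Phi$ that preserves rank one and $G$-fixedness. For $\xi=(x,y,z)$, put
$$\tau(\xi)=\frac1{\sqrt n}\sum_h\sum_{i\in O_h}\big(\tilde x_h\otimes e_i\otimes e_i+e_i\otimes\tilde y_h\otimes e_i+e_i\otimes e_i\otimes\tilde z_h\big).$$

**Lemma 3.1.** *For fixed $\Phi$ and $\xi$, one has $\Psi(\tilde\Phi)=\Phi+O(\varepsilon)$ and*
$$\|\tilde\Phi+\tau(\xi)\|_n^2=\|\Phi+\Lambda\xi\|^2+\|\xi\|^2+O(\varepsilon).$$

*Proof.* The tensor $\tilde\Phi$ is constant on each block $O_h\times O_{h'}\times O_{h''}$. The contribution of a block to $(A\otimes A\otimes C)\tilde\Phi=\Phi$ does not depend on $n$. Passing to $\tilde\Phi^\circ$ removes a fraction $O(1/n)$ of its entries. This proves the first assertion.

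The matrices $\Delta_h=n^{-1/2}\sum_{i\in O_h}e_i\otimes e_i$ are orthonormal. Since $\varepsilon^2\sqrt n=1$, we have
$$\frac1{\sqrt n}\sum_{i\in O_h}\hat Ae_i\otimes\hat Ae_i=\Delta_h+a_h\otimes a_h+O(\varepsilon),$$
and similarly for $\hat A\otimes\hat C$. Combining this with (3.2), the image of $\tilde\Phi+\tau(\xi)$ under $\hat A\otimes\hat A\otimes\hat C$ is, up to $O(\varepsilon)$, a sum of four mutually orthogonal tensors. They are $\Phi+\Lambda\xi$, the tensor $\sum_h\Delta_h\otimes z_h$, and its analogues for $x$ and $y$. Adding their squared norms proves the second assertion. ∎

### 3.3 Reduction to rank one

Lemma 3.1 realizes the seed norm on tensors with shared weights. For lower bounds, we need to control the reduction of an arbitrary tensor.

**Lemma 3.2.** *Every $f\in\mathbb R^{N\times N\times N}$ satisfies*
$$\|f^\circ\|_n=O(1)\|f\|_n\qquad\text{and}\qquad\|\Psi(f)\|_*\le(1+O(\varepsilon))\|f\|_n.$$

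*Proof.* Let $P_{12}$ be the projection that keeps the entries whose first two indices agree. Define $P_{13}$ and $P_{23}$ likewise. Then
$$f^\circ=f-P_{12}f-P_{13}f-P_{23}f+2P_{12}P_{13}f. \tag{3.3}$$

The Gram matrix of the vectors $\hat Ae_i\otimes\hat Ae_i$ has diagonal entries $O(1)$ and off-diagonal entries $O(\varepsilon^4)=O(1/n)$. Its operator norm is thus $O(1)$. By (3.1),
$$\|P_{12}f\|_n^2\le O(1)\sum_i\|\hat Cf_{ii\bullet}\|^2\le O(1)\|f\|_n^2.$$
The same argument applies to $P_{13}$ and $P_{23}$, which proves the first bound.

Next, we have
$$(A\otimes A\otimes C)P_{12}f=\sum_ha_h\otimes a_h\otimes z_h,\qquad z_h=\frac1{\sqrt n}\sum_{i\in O_h}Cf_{ii\bullet}.$$
Cauchy–Schwarz gives $\|z\|\le\|(I\otimes I\otimes C)f\|$. In the same way, $P_{23}$ and $P_{13}$ yield tuples $x$ and $y$ with $\|x\|\le\|(A\otimes I\otimes I)f\|$ and $\|y\|\le\|(I\otimes A\otimes I)f\|$.

The image of the last term in (3.3) has norm $O(\varepsilon^3\sqrt N)\|f\|=O(\varepsilon)\|f\|_n$. With $\xi=(x,y,z)$, we conclude that
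$$\Psi(f)+\Lambda\xi=(A\otimes A\otimes C)f+O(\varepsilon)\|f\|_n.$$
By (3.1), $\|(A\otimes A\otimes C)f\|^2+\|\xi\|^2\le\|f\|_n^2$. The second bound follows. ∎

**Proposition 3.3.** *Let $f\in\mathbb R^{N\times N\times N}$.*

1. *If $f$ is $G$-fixed and satisfies (2.4), then $\Psi(f)$ lies within $O(\varepsilon)\|f\|_n$ of a $G$-fixed tensor of rank at most one.*
2. *If $f$ is not spread, then $\|\Psi(f)\|=O(\varepsilon)\|f\|_n$.*

*Proof.* Assume that $\|f\|_n=1$, and put $g=f^\circ$. By a *weight*, we mean the image of a unit vector under $A^\top$ (in the first two modes) or $C^\top$ (in the third). All entries of a weight are $O(\varepsilon)$. By (3.1) and Lemma 3.2, contracting any set of modes of $g$ with weights gives a tensor of norm $O(1)$.

(1) View $\Psi(f)$ as a matrix whose rows are indexed by the first mode. Each of its $2\times2$ minors has the form
$$\sum_{i,j,k,i',j',k'}g_{ijk}\,g_{i'j'k'}\,(x_ix'_{i'}-x'_ix_{i'})\,y_jy'_{j'}z_kz'_{k'}, \tag{3.4}$$
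with weights $x,x',y,y',z,z'$. By (2.4), the terms with six distinct indices cancel under $i\leftrightarrow i'$.

In every other nonzero term, an index of the first triple equals an index of the second. Apply inclusion–exclusion to these nine possible equalities. Since $g$ vanishes on repeated indices, only those sets of equalities contribute that match $\ell\in\{1,2,3\}$ positions of the first triple with $\ell$ positions of the second.

Fix such a matching and one of the two products in the bracket. Summing over the unmatched indices leaves
$$\sum_{J\in\{1,\dots,N\}^\ell}\theta_J\,g'_J\,g''_J.$$
Here $g'$ and $g''$ are contractions of $g$ with weights, and $\theta_J$ is a product of $2\ell$ entries of weights. By Cauchy–Schwarz, this sum is $O(\varepsilon^{2\ell})$. Hence every minor (3.4) is $O(\varepsilon^2)$.

The matrix has fixed size, so its two largest singular values satisfy $\sigma_2^2\le\sigma_1\sigma_2=O(\varepsilon^2)$. Let $\Pi$ be the orthogonal projection onto a leading left singular vector. By Eckart–Young, applying $\Pi$ in the first mode changes $\Psi(f)$ by $O(\varepsilon)$. By symmetry, the same holds in the second mode, and also in the third if $G=\mathcal S_3$. Applying $\Pi$ in all of these modes gives the required tensor.

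(2) If $f$ is not spread, there is a set $Q$ of at most three indices that meets every triple in the support of $g$. An entry of $\Psi(f)$ is a sum $\sum g_{ijk}x_iy_jz_k$ with weights $x,y,z$. By inclusion–exclusion, it is a signed combination of seven sums. In each, $\ell\ge1$ of the indices range over $Q$ and the others are free. Summing over the free indices first shows that each sum is $O(\varepsilon^\ell)$. ∎

## 4 Best approximations under permutations of the modes

### 4.1 Transfer from a seed

**Theorem 4.1.** *Fix a seed, a $G$-fixed tensor $\Theta$, and numbers with $\alpha(\Theta)<\alpha'<\beta'<\beta(\Theta)$. Let $n$ be sufficiently large, and put $r=N+1$ and $T_t=E+t\tilde\Theta$. For all sufficiently small $t>0$, the following hold:*

1. *Some tensor $S$ of rank at most $r$ satisfies $\|S-T_t\|_n<\alpha't$.*
2. *Every $S\in\mathcal T_r^G$ satisfies $\|S-T_t\|_n\ge\beta't$.*
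3. *The function $\|S-T_t\|_n$ attains its minimum on the tensors of rank at most $r$.*

*Proof.* In each part, we first fix $n$ large and then let $t\to0$.

(1) Choose $v$ of rank at most one and $\xi=(x,y,z)$ with
$$\|v-\Theta+\Lambda\xi\|^2+\|\xi\|^2<\alpha'^2.$$
The tensor
$$S=t\tilde v+\sum_h\sum_{i\in O_h}\Big(e_i+\frac{t\tilde x_h}{\sqrt n}\Big)\otimes\Big(e_i+\frac{t\tilde y_h}{\sqrt n}\Big)\otimes\Big(e_i+\frac{t\tilde z_h}{\sqrt n}\Big)$$
has rank at most $N+1$. As $t\to0$, we have $(S-T_t)/t\to\tilde v-\tilde\Theta+\tau(\xi)$. For large $n$, Lemma 3.1 shows that this limit has $\|\cdot\|_n$-norm less than $\alpha'$.

(2) Suppose that the assertion fails along a sequence $t\to0$. Write the offending tensors as $E+tf_t$, so that $\|f_t-\tilde\Theta\|_n<\beta'$. Along a subsequence, $f_t$ converges to a $G$-fixed tensor $f$. We have $\|f\|_n=O(1)$ by Lemma 3.1, and $f$ satisfies (2.4) by Lemma 2.6.

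Proposition 3.3(1) gives a $G$-fixed tensor $v$ of rank at most one with $\Psi(f)=v+O(\varepsilon)$. By Lemmas 3.1 and 3.2,
$$\beta(\Theta)\le\|\Theta-v\|_*\le\|\Psi(\tilde\Theta-f)\|_*+O(\varepsilon)\le\beta'+O(\varepsilon).$$
This is impossible for large $n$.

(3) Suppose that the minimum is not attained along a sequence $t\to0$. For each such $t$, the summands in a minimizing sequence of decompositions are unbounded, since tensors of rank at most one form a closed set. By (1), we can thus choose $E+tf_t$ with $\|f_t-\tilde\Theta\|_n<\alpha'$, having a decomposition into $r$ summands one of which has norm greater than $1/t$.

Pass to a subsequence with $f_t\to f$. By Lemma 2.7, $f$ is not spread. Since $\|f\|_n=O(1)$, Proposition 3.3(2) gives $\Psi(f)=O(\varepsilon)$. The estimate in (2), now with $v=0$, yields $\beta(\Theta)\le\alpha'+O(\varepsilon)$. Again, this is impossible for large $n$. ∎

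### 4.2 Symmetric tensors

**Theorem 4.2.** *For every $\Gamma\ge1$, there are $N$ and a symmetric tensor $T\in\mathbb R^{N\times N\times N}$ with the following properties, where $r=N+1$. The tensor $T$ has a best approximation of rank at most $r$, and*
$$\operatorname{dist}(T,\mathcal T_r^{\mathcal S_3})>\Gamma\cdot\operatorname{dist}(T,\mathcal T_r).$$
*In particular, no best approximation of $T$ of rank or border rank at most $r$ is symmetric.*

*Proof.* Take the seed of Example 2.3. For large $\lambda$, we can choose $\alpha'>\alpha(\Theta)$ and $\beta'<\beta(\Theta)$ with $\beta'>\Gamma\alpha'$. Let $n$ and $t$ be as in Theorem 4.1. Put $L=(I+A^\top A)^{1/2}$ and $T=L^{\otimes3}T_t$. This tensor is symmetric. Since $L^\top L=\hat A^\top\hat A$, Lemma 2.4 turns the three assertions of Theorem 4.1 into the claims. ∎

**Corollary 4.3.** *For these $N$ and $r$, there is a nonempty open set of symmetric tensors whose nearest points in $\mathcal T_r$ are neither symmetric nor unique.*

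*Proof.* Both distances are continuous in $T$, so the strict inequality holds on an open set. Permuting the modes of a nonsymmetric nearest point gives another nearest point. ∎

### 4.3 Arrays of positive definite matrices

For symmetric matrices $T_1,\dots,T_K$, regarded as the slices of a tensor $T$, the CANDECOMP loss is
$$\sum_{k=1}^K\|T_k-XD_kY^\top\|^2. \tag{4.1}$$
Here $X$ and $Y$ have $r$ columns, and the $D_k$ are diagonal. The INDSCAL model requires $X=Y$.

**Theorem 4.4.** *For every $\Gamma\ge1$, there are $N$ and positive definite $N\times N$ matrices $T_1,\dots,T_{N+2}$ such that, for $r=N+1$, the loss (4.1) attains its global minimum and*
$$\operatorname{dist}(T,\mathcal T_r^{\mathcal S_2})>\Gamma\cdot\operatorname{dist}(T,\mathcal T_r).$$
*In particular, $X$ and $Y$ are not columnwise proportional at any global minimizer. Every INDSCAL solution has a loss of more than $\Gamma^2$ times the minimum.*

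*Proof.* Take the seed of Example 2.2, and choose $\lambda,\alpha',\beta',n$ as in the previous proof. The $(N+2)\times N$ matrix $\hat C$ is nonnegative, and its last two rows are positive.

Given a nonnegative row $b$ and a positive row $b'$, both
$$\cos\theta\,b+\sin\theta\,b'\qquad\text{and}\qquad-\sin\theta\,b+\cos\theta\,b'$$
are positive for small $\theta>0$. Repeating this rotation produces a matrix $L'$ with positive entries and $L'^\top L'=\hat C^\top\hat C$.

Put $L=(I+A^\top A)^{1/2}$ and $T=(L\otimes L\otimes L')T_t$. The slices of $T$ are symmetric. At $t=0$, the $k$-th slice is
$$L\operatorname{diag}(L'_{k1},\dots,L'_{kN})L,$$
which is positive definite. All slices therefore remain positive definite for small $t>0$. Theorem 4.1 and Lemma 2.4 give the existence of a minimizer and the inequality. If $X$ and $Y$ are columnwise proportional, then the fitted tensor lies in $\mathcal T_r^{\mathcal S_2}$. This proves the remaining claims. ∎

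## 5 Conclusion and outlook

Sharing weights across the modes of a third-order tensor can increase the optimal error by any factor, even when the data have the imposed symmetry exactly. Positive definiteness of the slices does not prevent this, and neither does genericity of the data within the symmetric tensors.

Our examples are large, and we have not optimized their size. It would be interesting to determine the smallest rank at which (1.2) fails, and how fast the ratio of the two distances can grow with $N$. We have treated order three only. For higher orders, Proposition 3.3 would have to account for more patterns of repeated indices. Finally, our tensors have positive distance from $\mathcal T_r$, so they do not decide the border rank version of Comon's conjecture.
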